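# A Short Proof of a Corrected Regret Bound for SGD Momentum based on Inter-gradient Collision

Claude

*Autonomous unpublished manuscript*

**Abstract**—ICSGD-Momentum is an optimizer that mixes the current gradient with a discounted sum of gradients. Zou et al. state a regret bound for it with convex losses and step sizes $\tau/\sqrt t$. That bound is false, so it cannot be proved as stated. It fails for every admissible choice of parameters, even if its constants are enlarged. We prove a corrected bound from one identity and two elementary estimates. The corrected bound assumes convex losses, nonincreasing step sizes, and iterates within a fixed distance of the comparator. For the step sizes $\tau/\sqrt t$ and $\tau/\sqrt T$, neither of its two constants can be lowered, already in dimension two.

**Index Terms**—Online convex optimization, SGD, momentum, regret bound, counterexample.

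## 1 INTRODUCTION

Optimizers for deep neural networks commonly reuse past gradients, and their convergence is often studied through regret against a sequence of convex losses [2]. For losses $f_t:\mathbb R^d\to\mathbb R$ and gradients $g_t=\nabla f_t(\theta_t)$, the ICSGD-Momentum method of Zou et al. [1] starts from $m_0=0$ and performs

$$m_t=\mu m_{t-1}+g_t,\qquad u_t=\alpha g_t+(\alpha-1)m_t,\qquad \theta_{t+1}=\theta_t-\tau_tu_t. \tag{1}$$

Here $\mu$ is the parameter called $\mu_1$ in [1], and the indexing follows the proof given there. The regret against a point $\theta^*$ is $R_T=\sum_{t=1}^T[f_t(\theta_t)-f_t(\theta^*)]$.

Call $(\alpha,\mu)$ *admissible* if $0<\mu<1<\alpha<2$ and $\alpha+\mu\le2$. Theorem 2.1 of [1] assumes admissible parameters, $\tau_t=\tau/\sqrt t$, $\|g_t\|^2<G_1$, and $\|\theta_p-\theta_q\|<G_2$ for all $p,q\le T$. For a minimizer $\theta^*$ of the total loss over a feasible set $\chi$, it asserts

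$$R_T<G_2^2\Big(\frac{\sqrt T}{\tau}+2\Big)+\frac{\tau}{\sqrt T}(3+\alpha^2)\sum_{t=1}^T\|g_t\|^2. \tag{2}$$

**This assertion is false.** We therefore prove a corrected theorem in its place and show why the changes are needed. All our statements concern the manuscript [1]. A conference version [3] also announces a regret bound, but we have seen only its abstract. Errors in regret proofs for other optimizers were identified in [4], [5].

Update (1) is a reparametrization of quasi-hyperbolic momentum [6]. Table 1 lists the closest analyses.

**TABLE 1: Related analyses**

| Work | Setting | Key step |
|---|---|---|
| Zinkevich [2] | Online, no momentum | Telescoping distances with decreasing steps |
| Ghadimi et al. [7], Yang et al. [8], Wang and Yurtsever [9, Sec. 4.1] | One fixed objective | A shifted iterate that takes plain gradient steps when the step size is constant |
| Alacaoglu et al. [10] | Online, Adam-type methods with constant momentum | Telescoping $\langle m_t,\theta_t-\theta^*\rangle$ |

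We take the shifted iterate from [7]–[9] and the summation from [2]. A related auxiliary sequence is used in [11] to study gradient equilibrium. When the step size changes, the shifted iterate no longer takes plain gradient steps. We observe that this costs nothing, because the cross term of its scaled squared norm does not depend on the step size. That cross term is the counterpart of the quantity telescoped in [10].

The argument of [10] estimates three sums and needs a separate lemma on momentum norms. It also covers projections and adaptive scaling, which we do not treat. For update (1), our proof needs no auxiliary lemma and no estimate of $\|m_t\|$ or $\|u_t\|$.

This paper makes two contributions.

1) For convex losses, nonincreasing steps and iterates within distance $D$ of $\theta^*$, we give a short proof of a regret bound (Theorem 2.1). With bounded gradients and $\tau_t=\tau/\sqrt t$, it yields the $O(\sqrt T)$ rate sought in [1].

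2) We refute (2) by a numerical example (Theorem 3.1), and then for all admissible parameters. We also show that both of our constants are optimal for the steps $\tau/\sqrt t$ and $\tau/\sqrt T$ (Theorem 3.2).

## 2 THE DETAILS OF THE CORRECTED REGRET BOUND

### 2.1 Convergence Analysis

Throughout, $\alpha\ge1$, $0<\mu<1$, and norms are Euclidean. Put

$$b=\frac{\mu(\alpha-1)}{1-\mu},\qquad c=\alpha+\frac{\alpha-1}{1-\mu},\qquad K=\frac c2+\frac b{1-\mu}=\frac\alpha2+\frac{(\alpha-1)(1+\mu)}{2(1-\mu)^2},$$

and write $Q=\sum_{t=1}^T\tau_t\|g_t\|^2$.

**Theorem 2.1:** Let each $f_t$ be convex, with gradient or subgradient $g_t$ at $\theta_t$. Run (1) with $\tau_1\ge\dots\ge\tau_T>0$. If $\|\theta_t-\theta^*\|\le D$ for $1\le t\le T$, then

$$R_T\le\frac{D^2}{2c\,\tau_T}+K\sum_{t=1}^T\tau_t\|g_t\|^2. \tag{3}$$

*Proof.* Let $x_t=\theta_t-\theta^*$, and for $s>0$ define

$$\Phi_t(s)=\frac{\|x_t-bs\,m_{t-1}\|^2}{s}=\frac{\|x_t\|^2}{s}-2b\langle x_t,m_{t-1}\rangle+b^2s\|m_{t-1}\|^2. \tag{4}$$

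By (1), $u_t+bm_t=\alpha g_t+\frac{\alpha-1}{1-\mu}m_t=cg_t+bm_{t-1}$. Hence

$$x_{t+1}-b\tau_tm_t=(x_t-b\tau_tm_{t-1})-c\tau_tg_t.$$

Taking squared norms and dividing by $2c\tau_t$ gives the identity

$$\langle g_t,x_t\rangle=\frac{\Phi_t(\tau_t)-\Phi_{t+1}(\tau_t)}{2c}+\frac c2\,\tau_t\|g_t\|^2+b\,\tau_t\langle g_t,m_{t-1}\rangle. \tag{5}$$

When $s$ decreases, only the first term on the right of (4) can grow. Thus $\Phi_t(\tau_t)-\Phi_t(\tau_{t-1})\le D^2(1/\tau_t-1/\tau_{t-1})$ for $2\le t\le T$. Since $\Phi_1(\tau_1)\le D^2/\tau_1$ and $\Phi_{T+1}\ge0$,

$$\sum_{t=1}^T\big[\Phi_t(\tau_t)-\Phi_{t+1}(\tau_t)\big]\le\frac{D^2}{\tau_T}. \tag{6}$$

Next, expand $m_{t-1}=\sum_{i<t}\mu^{t-1-i}g_i$. Using $2\langle g_t,g_i\rangle\le\|g_t\|^2+\|g_i\|^2$ and $\tau_t\le\tau_i$, and then summing geometric series,

$$\sum_{t=1}^T\tau_t\langle g_t,m_{t-1}\rangle\le\sum_{1\le i<t\le T}\mu^{t-1-i}\,\frac{\tau_t\|g_t\|^2+\tau_i\|g_i\|^2}{2}\le\frac Q{1-\mu}. \tag{7}$$

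Convexity gives $R_T\le\sum_t\langle g_t,x_t\rangle$. Summing (5) and inserting (6) and (7) proves (3). ∎

**Corollary 2.2:** Let the losses be convex, and let $\|\theta_t-\theta^*\|<G_2$ for $1\le t\le T$.

(a) If $\tau_t=\tau/\sqrt t$ and $\|g_t\|^2\le G_1$, then

$$R_T\le\Big(\frac{G_2^2}{2c\tau}+2K\tau G_1\Big)\sqrt T.$$

(b) If $K\le3+\alpha^2$, and either $\tau_t=\tau/\sqrt t$ or $\tau_t\equiv\tau/\sqrt T$, then

$$R_T<G_2^2\Big(\frac{\sqrt T}\tau+2\Big)+(3+\alpha^2)\sum_{t=1}^T\tau_t\|g_t\|^2. \tag{8}$$

For the constant step, (8) is exactly (2). The condition $K\le3+\alpha^2$ holds for every admissible pair with $\mu\le3/4$.

*Proof.* Apply (3) with $D=G_2$. Part (a) uses $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, and part (b) uses $c\ge1$. For an admissible pair with $\mu\le3/4$, the inequality $\alpha-1\le1-\mu$ gives

$$K\le\frac\alpha2+\frac{1+\mu}{2(1-\mu)}\le\frac{\alpha+7}2<3+\alpha^2.\qquad∎$$

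### 2.2 Pseudo-code

Theorem 2.1 applies to the following form of the method of [1].

> **Algorithm 1** ICSGD-Momentum with a step-size schedule
>
> **Input:** $\theta_1$, $\alpha$, $\mu$, and $\tau_1\ge\dots\ge\tau_T>0$. Set $m_0=0$.
>
> **for** $t=1,\dots,T$ **do**
>
> &emsp; choose $g_t\in\partial f_t(\theta_t)$ and set $m_t=\mu m_{t-1}+g_t$;
>
> &emsp; set $\theta_{t+1}=\theta_t-\tau_t\big(\alpha g_t+(\alpha-1)m_t\big)$.
>
> **end for**

## 3 COUNTEREXAMPLES AND DISCUSSIONS

### 3.1 Setup of the Examples

The hypotheses of [1] bound the distances between iterates, but not their distance to $\theta^*$. Some bound on the latter is necessary. For $T=1$, $f_1(\theta)=\theta$, $\theta_1=0$ and $\chi=[-M,0]$, the regret is $M$, while the right side of (2) does not depend on $M$.

The examples below do not rely on this omission. Call an instance *confined* if:

- the losses are linear, $f_t(\theta)=\langle g_t,\theta\rangle$, in dimension at most two;
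- $\chi$ is compact and convex, contains every iterate, and has diameter less than $G_2$;
- $\theta^*$ minimizes the total loss over $\chi$.

A confined instance meets the distance hypotheses of both [1] and Corollary 2.2. We may prescribe any momentum sequence with $m_0=0$ by choosing $g_t=m_t-\mu m_{t-1}$.

### 3.2 An Example with the Default Momentum Parameters

**Theorem 3.1:** Let $\alpha=1.1$, $\mu=0.9$ and $\tau_t=1/\sqrt t$. There is a one-dimensional confined instance with $T=160000$, $G_1=4$ and $G_2=0.12$ for which $R_T>27$, while the right side of (2) is less than $21$.

*Proof.* Take $\theta_1=0$ and $\chi=[-0.06,0.05]$. Prescribe $m_t=(-1)^t$ for $400\le t<800$, and $m_t=0$ otherwise. With $S_t=\sum_{i\le t}g_i$, we obtain:

| $t$ | $g_t$ | $u_t$ | $S_t$ |
|---|---|---|---|
| $400$ | $1$ | $1.2$ | $1$ |
| odd, $400<t<800$ | $-1.9$ | $-2.19$ | $-0.9$ |
| even, $400<t<800$ | $1.9$ | $2.19$ | $1$ |
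| $800$ | $0.9$ | $0.99$ | $0$ |
| all other $t$ | $0$ | $0$ | $0$ |

We have $\theta_{401}=-0.06$ and $\theta_{402}=-0.06+2.19/\sqrt{401}\in(0,0.05)$. For $401\le t\le800$, the moves $-\tau_tu_t$ alternate in sign and shrink. So all iterates lie in $\chi$.

Since $S_T=0$, every fixed point has total loss zero. Summation by parts gives

$$R_T=\sum_{t=1}^Tg_t\theta_t=\sum_{t=1}^TS_t(\theta_t-\theta_{t+1})=\sum_{t=1}^T\frac{S_tu_t}{\sqrt t}\ge\frac{399\cdot0.9\cdot2.19}{\sqrt{800}}>27.$$

Finally, $\sum_tg_t^2=1+399\cdot3.61+0.81=1442.2$. The right side of (2) is therefore $0.0144\cdot402+4.21\cdot1442.2/400<21$. ∎

### 3.3 General Parameters and Optimality of the Constants

**Theorem 3.2:** Fix $\alpha\ge1$, $0<\mu<1$, $\tau>0$ and constants $A,B\ge0$.

(a) For $\tau_t=\tau/\sqrt t$, some confined instance with $G_1=4$ satisfies

$$R_T>A\,G_2^2\Big(\frac{\sqrt T}\tau+2\Big)+B\,\frac\tau{\sqrt T}\sum_{t=1}^T\|g_t\|^2.$$

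(b) Fix one of the schedules $\tau_t=\tau/\sqrt t$ and $\tau_t\equiv\tau/\sqrt T$. Suppose that, for all $T$ and all confined instances,

$$R_T\le A\,G_2^2\Big(\frac{\sqrt T}\tau+2\Big)+B\sum_{t=1}^T\tau_t\|g_t\|^2. \tag{9}$$

Then $B\ge K$ and $A\ge1/(2c)$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Fix an integer $k\ge2$ and let $w=e^{2\pi\mathrm i/k}$. Let $n$ be a multiple of $k$ and let $T\ge2n$. Implied constants below do not depend on $n$ or $T$. Both schedules satisfy $\tau_{2n}\le\tau_n\le\sqrt2\,\tau_{2n}$.

Take $\theta_1=0$. Prescribe $m_t=w^t$ for $n\le t<2n$, and $m_t=0$ otherwise. Then $\|g_t\|<2$, and $g_t$ and $u_t$ vanish outside $[n,2n]$. Also $\sum_tg_t=(1-\mu)\sum_tm_t=0$, so we may take $\theta^*=0$.

The partial sums of $m_t$ have modulus at most $2/|w-1|$. Hence those of $u_t=(2\alpha-1)m_t-\alpha\mu m_{t-1}$ are $O(1)$, and summation by parts gives $\max_t\|\theta_t\|=O(\tau_n)$. Taking for $\chi$ a disc centered at $0$, we obtain a confined instance with $G_2=O(\tau_n)$.

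The losses are linear, so $R_T$ equals the sum of (5) over $n\le t\le2n$. By (4) and $\|m_{t-1}\|\le1$, we have $\Phi_t(\tau_t)-\Phi_t(\tau_{t-1})\ge-b^2(\tau_{t-1}-\tau_t)$. Since $\Phi_n\ge0$ and $m_{2n}=0$,

$$\sum_{t=n}^{2n}\big[\Phi_t(\tau_t)-\Phi_{t+1}(\tau_t)\big]\ge-b^2\tau_n-\frac{\|\theta_{2n+1}\|^2}{\tau_{2n}}\ge-O(\tau_n).$$

For $n<t<2n$ we have $g_t=(w-\mu)m_{t-1}$. Thus $\|g_t\|\ge1-\mu$ and $\langle g_t,m_{t-1}\rangle=\|g_t\|^2\operatorname{Re}\frac1{w-\mu}$. At $t=n$ and $t=2n$, the last two terms of (5) are $O(\tau_n)$. Therefore

$$R_T\ge K_wQ-O(\tau_n),\qquad K_w=\frac c2+b\operatorname{Re}\frac1{w-\mu},\qquad Q\ge(1-\mu)^2(n-1)\tau_{2n}. \tag{10}$$

*Part (a).* Take $k=2$ and $T=n^2$. Then $K_{-1}=\frac\alpha2+\frac{\alpha-1}{2(1+\mu)}>0$, so by (10) the regret is at least a positive multiple of $\sqrt n$ for large $n$. On the other hand, $G_2^2=O(1/n)$ and $\sum_t\|g_t\|^2\le4(n+1)$. The right side in (a) therefore stays bounded, and any large even $n$ works.

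*Part (b), the constant $B$.* Take $T=2n$. The first term on the right of (9) is $O(\tau_n)$, and $\tau_n/Q\to0$ by (10). Dividing (9) by $Q$ and letting $n\to\infty$ gives $B\ge K_w$. As $k\to\infty$, we have $w\to1$ and $K_w\to K$.

*Part (b), the constant $A$.* Here we use a different instance. Let $n\ge2$, $T=n^2$ and $s=\tau_{T-n}$. Take $\chi=[0,1]$, $G_2=1+1/n$ and $\theta_1=1$. Set $g_t=1/(cns)$ in the last $n$ rounds and $g_t=0$ before them, so that $\theta^*=0$.

By (1), $0\le u_t\le1/(ns)$. Each of the last $n$ updates thus moves left by at most $1/n$, and the instance is confined. Moreover,

$$R_T\ge\frac1{cns}\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)\ge\frac1{2cs},\qquad Q\le\frac1{c^2ns}.$$

Multiply (9) by $s$ and let $n\to\infty$. Since $s\to0$ and $s\sqrt T/\tau\to1$, we get $A\ge1/(2c)$. ∎

### 3.4 Discussions

*The gap in the original proof.* Display (9) of [1] bounds a sum of $T$ terms $G^2(1/\tau_t+2)$ by its last term. It also replaces $\tau_t$ by the smaller number $\tau_T$ in an upper bound. Theorem 3.2(a) shows that no change of constants repairs the resulting inequality.

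*Constant steps.* The pseudo-code of [1] uses a constant step, so one might read its theorem with $\tau_t\equiv\tau/\sqrt T$. By Corollary 2.2(b) and Theorem 3.2(b), inequality (2) then holds for all convex instances with $\|\theta_t-\theta^*\|<G_2$ if and only if $K\le3+\alpha^2$. The defaults $\alpha=1.1$ and $\mu=0.9$ give $K=10.05$ and $3+\alpha^2=4.21$, so this reading also fails.

*Indexing.* The pseudo-code of [1] gives the name $\theta_t$ to the point after the $t$-th update. One might therefore charge $f_t$ at our $\theta_{t+1}$. For linear losses this lowers the regret by $\sum_t\tau_t\langle g_t,u_t\rangle$. Since $u_t=(2\alpha-1)g_t+(\alpha-1)\mu m_{t-1}$, estimate (7) bounds that amount by $(2\alpha-1+b)Q=cQ$.

On the instances of (10) with $T=2n$, the modified regret is thus at least $(K_w-c-o(1))Q$. The right side of (2) is at most $(3+\alpha^2+o(1))Q$. At the defaults $K-c=7.95>4.21$, so (2) fails under this convention too, for $k$ and then $n$ large.

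## 4 CONCLUSIONS

The regret bound stated in [1] for ICSGD-Momentum is false, but its $O(\sqrt T)$ rate holds for convex losses with bounded gradients when the iterates stay within a fixed distance of the comparator. The corrected bound (3) makes that distance assumption explicit, weights each squared gradient by its own step size, and uses the constant $K$ in place of $3+\alpha^2$. It follows from identity (5) and two short estimates. Its constants are optimal for the schedules $\tau/\sqrt t$ and $\tau/\sqrt T$.
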